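\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\E}{\mathbb E}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{How far can rewiring improve collective decisions?\\
Sharp limits for scale-free networks near the bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network of noisy, saturating units tuned near its first bifurcation can decide the sign of a weak input. Daniels and Romanczuk linked its performance to the participation ratio $p$ of the leading adjacency eigenvector. We find the best performance over all simple undirected networks with a given power-law degree sequence (exponent $\gamma>2$, natural cutoff, large size $N$). The largest possible $p$ is of order $\sqrt N$ for every $\gamma$. In the full stochastic dynamics, with coupling at most a constant multiple of the critical value, the leading mode is never more accurate than an ideal observer of $O(N_*)$ nodes. Here $N_*=\sqrt N$ for $\gamma>3$, $\sqrt N\log N$ for $\gamma=3$, and $N^{1/(\gamma-1)}$ for $\gamma<3$. We construct networks that attain this order when the noise is small enough for the signal duration, uniformly in $N$. For $\gamma>3$, neither optimum can be reached without a rich club, and random wiring gives bounded $p$. Rich clubs, previously associated with localization, are therefore what delocalizes the decision in these networks.
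\end{abstract}

\section*{Introduction}

A group can decide more accurately than its members because their errors average out. An ideal observer who pools $N$ noisy measurements for a time $T$ resolves signals of order $(NT)^{-1/2}$ \cite{Bogacz}. Real collectives have to do the pooling through their interactions, and how well they do depends on who interacts with whom \cite{Golub,Srivastava}.

Daniels and Romanczuk \cite{DR} studied this dependence in a model whose two decision states emerge at a pitchfork bifurcation \cite{DFK}. A normal-form approximation led them to a maximal decision timescale
\begin{equation}\label{tD}
t_D^{\max}\propto\sqrt p/\sigma ,
\end{equation}
where $\sigma$ is the noise level and $p$ is the participation ratio of the leading eigenvector. They compared a network having a ``rich club'' of interconnected high-degree nodes \cite{Colizza} with a randomized network of the same degrees. They suggested that a club, by localizing the decision, gives up part of the benefit of averaging. Their comparison raises an extremal question: \emph{with every degree held fixed, how much can be gained by rewiring, and what does the best network look like?}

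Earlier work on localization mostly concerns random wiring. For degree exponent $\gamma>5/2$ the leading eigenvector concentrates around the largest hub \cite{Goltsev,Martin}, and for $\gamma<5/2$ it occupies a mesoscopic core \cite{PSC}. Rigorous results for inhomogeneous random graphs appear in \cite{BK}. Pastor-Satorras and Castellano \cite{PSC} list the effects of degree correlations, clustering and communities as open questions. The extremal studies \cite{Pradhan,CH} seek the \emph{most} localized network and let the degrees vary, while \cite{PV} bounds the change in the eigenvector caused by a limited amount of degree-preserving rewiring. On the dynamical side, recent work treats the optimal distance from criticality \cite{Azizpour} and the information that criticality concentrates in a local readout \cite{Wang}. We know of no earlier determination of the best $p$, or the best accuracy, at fixed degrees.

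Here we determine both, up to constant factors, for large scale-free networks whose coupling is at most a constant multiple of the critical one. The limiting factor is the largest hub. Its degree $\Delta$ forces the first bifurcation to occur at a coupling so weak that nodes of degree well below $\sqrt\Delta$ cannot sustain a memory by themselves. For every power-law exponent, the number of nodes above that level is of order $\sqrt N$. A rich club is what recruits them into a single collective mode.

\section*{Results}

\subsection*{Collective decision-making model}

Fix positive integers $\Delta=d_1\ge\dots\ge d_N$ with even sum, and let $n(x)$ count those greater than $x$. A \emph{wiring} is a simple undirected graph with these degrees. Write $A$ for its adjacency matrix, $\lambda_c$ for the largest eigenvalue, and $e\ge0$ for a corresponding unit eigenvector. The participation ratio is $p=1/\sum_i e_i^4$.

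We call the degrees \emph{scale-free} with exponent $\gamma>2$ if, for fixed $a,b>0$,
\begin{equation}\label{sf}
a\,(N/i)^\beta\le d_i\le b\,(N/i)^\beta\quad\text{for all }i,\qquad \beta=\frac1{\gamma-1}.
\end{equation}
This is a power law with its natural cutoff $\Delta\asymp N^\beta$. Statements about scale-free degrees are for sufficiently large $N$.

The dynamics are those of \cite{DR}, with time in units of the single-node relaxation time:
\begin{equation}\label{dyn}
ds=\bigl(-s+\mu A\tanh s\pm\iota(t)\one\bigr)\,dt+\sigma\,dB,\qquad s(0)=0 .
\end{equation}
Here $B$ is a standard $N$-dimensional Brownian motion, and $\iota(t)$ equals $I>0$ for $t\le T$ and zero afterwards. The noiseless bifurcation is at $\mu_c=1/\lambda_c$. Throughout, we fix $K\ge3/2$ and allow all couplings $0\le\mu\le K\mu_c$.

The two signs of the input are equally likely, and accuracy is the probability of reporting the right one. We allow any decision rule based on either
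\begin{itemize}
\item[(R1)] the whole trajectory of the leading mode $e\cdot s$, or
\item[(R2)] the full state $s(t)$ at a fixed time $t\ge T+3\log N$.
\end{itemize}
The rule in \cite{DR}, the final sign of $e\cdot s$, is of type (R1). Type (R2) covers everything that the network retains after the signal has ended.

An ideal observer of the inputs to $m$ nodes has accuracy $\Phi(I\sqrt{mT}/\sigma)$, where $\Phi$ is the normal distribution function. We define the \emph{effective size} $\Neff$ of a wiring as the least real $m$ such that
\begin{equation}\label{neff}
\text{accuracy}\le\Phi\bigl(I\sqrt{mT}/\sigma\bigr)
\end{equation}
for all $I,T,\sigma>0$, all allowed couplings and all allowed rules. Constants $c,C>0$ may depend on $a,b,\gamma,K$ and on a target accuracy, but never on $N,I,T$ or $\sigma$. All networks that we construct are connected if $d_N\ge3$.

\subsection*{The largest participation ratio}

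The best participation ratio is set by the number of nodes whose degree exceeds $\sqrt\Delta$. This does not require a power law.

\begin{theorem}\label{thmP}
Let $0<\epsilon\le1$. Every wiring satisfies
\[
p\le 4\epsilon^{-2}\,n\bigl((1-\epsilon)\sqrt\Delta\bigr).
\]
Suppose that $\Delta$ is large enough in terms of $\epsilon$, that the nodes of degree above $\epsilon\sqrt\Delta/2$ have total degree at most $N/4$, and that $n((1+\epsilon)\sqrt\Delta)\ge4\sqrt\Delta$. Then some wiring satisfies
\[
p\ge\frac{\epsilon^3}{500}\,n\bigl((1+\epsilon)\sqrt\Delta\bigr).
\]
In particular, for scale-free degrees with any $\gamma>2$, the maximum of $p$ over all wirings is $\Theta(\sqrt N)$.
\end{theorem}

The exponent drops out because $n(\sqrt\Delta)\asymp N\Delta^{-(\gamma-1)/2}$ and $\Delta^{\gamma-1}\asymp N$. The largest timescale that the approximation in \eq{tD} can predict for these degrees is therefore of order $N^{1/4}/\sigma$, compared with $N^{1/2}/\sigma$ for a regular network. Other tails give other answers. For example, cutting off a power law with $2<\gamma<3$ at $\Delta\asymp\sqrt N$ gives a maximum of order $N^{(5-\gamma)/4}$.

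In the optimal wiring, the highest-degree nodes form an expander in which each has just over $\sqrt\Delta$ neighbors. All their other edges go to distinct low-degree nodes.

\subsection*{The best accuracy}

The next result concerns \eq{dyn} itself, with no normal-form approximation. Set
\begin{equation}\label{nstar}
N_*=\begin{cases}\sqrt N,&\gamma>3,\\ \sqrt N\log N,&\gamma=3,\\ N^{1/(\gamma-1)},&2<\gamma<3,\end{cases}
\qquad\qquad
T_*=\begin{cases}N^{1/4}/\sigma,&\gamma>3,\\ 1/\sigma,&2<\gamma\le3.\end{cases}
\end{equation}

\begin{theorem}\label{thmA}
For scale-free degrees, the maximum of $\Neff$ over all wirings is $\Theta(N_*)$. More precisely:
\begin{itemize}
\item[(a)] Every wiring has $\Neff\le CN_*$.
\item[(b)] There is a wiring with the following property for each $\alpha<1$. If
\[
2\le T\le c\min(\sigma^{-2},T_*),\qquad \mu=(1+1/T)\mu_c,\qquad I\ge\frac{C\sigma}{\sqrt{N_*T}},
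\]
then, with probability at least $\alpha$, the mode $e\cdot s(t)$ has the sign of the input throughout the interval $T\le t\le T\exp\bigl(c\,(T_*/T)^{4/3}\bigr)$.
\end{itemize}
\end{theorem}

Part (a) holds at every noise level and signal duration, and it assumes no spectral gap. For $\gamma>3$ and fixed $\sigma,T$ in the range of part (b), the weakest signal that the best wiring resolves is thus of order $N^{-1/4}$, whereas the ideal observer resolves $N^{-1/2}$. That wiring holds its decision for a time $\exp(\Omega(N^{1/3}))$.

\subsection*{Performance without a rich club}

For scale-free degrees and fixed $\epsilon>0$, let $U_\epsilon$ be the set of nodes of degree above $\epsilon\sqrt\Delta$. It has $\Theta(\sqrt N)$ members and total degree $\Theta(\sqrt{N\Delta})$. We call a sequence of wirings \emph{club-free} if, for every fixed $\epsilon$, the set $U_\epsilon$ spans $o(\sqrt{N\Delta})$ edges. In words, the rich nodes direct a vanishing fraction of their edges to one another. This is a weak requirement, since random pairing of edge ends places only $O(\Delta)$ edges inside $U_\epsilon$ on average.

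\begin{theorem}\label{thmC}
Let the degrees be scale-free.
\begin{itemize}
\item[(a)] Club-free wirings have $p=o(\sqrt N)$. If $\gamma>3$, they also have $\Neff=o(\sqrt N)$.
\item[(b)] If $\gamma>3$, a uniformly random wiring has $p\le C$ and $\Neff\le CN^{1/(\gamma-1)}$ with probability tending to one.
\end{itemize}
\end{theorem}

The bound on $p$ in (b) is the familiar localization on hubs \cite{Goltsev,Martin,BK}. The bound on $\Neff$ gives its cost: for $\gamma>3$, randomizing the optimal network reduces its effective size by a power of $N$.

\section*{Discussion}

The effect of a rich club depends on its size and density. Lemma~\ref{lemP} below gives $p\le9\,n(\lambda_c/2)$, so a club that raises $\lambda_c$ far above $\sqrt\Delta$ lowers the ceiling on $p$. This agrees with the localization that Daniels and Romanczuk describe for a small, dense club. In a large network with $\gamma>3$, however, random wiring is already localized on a few hubs. A broad club, just dense enough to become unstable before the hubs do, raises $p$ from order one to order $\sqrt N$, and no club-free wiring can do the same.

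The participation ratio also does not determine accuracy at a given signal duration. For $\gamma<3$ our optimal wiring has a bounded number of hubs sharing their neighbors. Its $p$ is bounded, yet its effective size is much larger than $\sqrt N$.

The results have three limitations. They are asymptotic, with large constants, and make no numerical prediction for the networks of $200$ nodes simulated in \cite{DR}. They do not cover couplings $\mu\gg\mu_c$, at which low-degree nodes can store information too. Finally, we do not prove \eq{tD}, and we show that the accuracy bound is attained only for the durations in Theorem~\ref{thmA}(b). Going beyond $T\sim\sigma^{-2}$ would require tracking the shift of the bifurcation caused by noise.

\section*{Appendix}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Vector inequalities are entrywise. Three standard facts are used repeatedly. First, $\sqrt\Delta\le\lambda_c\le\Delta$. Second, a symmetric nonnegative matrix $R$ with $Rv\le\rho v$ for some $v>0$ has $\|R\|\le\rho$. Third, a differential equation in which each component's drift is nondecreasing in the other components preserves the ordering of states and inputs \cite{Smith}. This applies to \eq{dyn} for each noise path.

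For scale-free degrees, \eq{sf} gives
\begin{equation}\label{sums}
n(\theta\sqrt\Delta)\le C\theta^{-1/\beta}\sqrt N,\qquad
\sum_{i\le m}d_i\le CN^\beta m^{1-\beta},\qquad
\sum_{i\le m}d_i^2\le CN^{2\beta}\sum_{i\le m}i^{-2\beta},
\end{equation}
and $n(\theta\sqrt\Delta)=\Theta(\sqrt N)$ for each fixed $\theta>0$.

\subsection*{Derivation of the upper bound on $p$}

The following extends Cioab\u a's bound on the weight that $e$ gives to an independent set \cite{Cioaba}.

\begin{lemma}\label{lemP}
Partition the nodes into $H$ and $L$. If $\|A_{LL}\|\le(1-\epsilon)\lambda_c$ with $\epsilon>0$, then $p\le(1+1/\epsilon)^2|H|$.
\end{lemma}

\begin{proof}
Since $A_{HL}e_L\le\lambda_ce_H$,
\[
\lambda_c\|e_L\|^2=e_L\cdot A_{LL}e_L+e_H\cdot A_{HL}e_L\le(1-\epsilon)\lambda_c\|e_L\|^2+\lambda_c\|e_H\|^2 .
\]
Hence $\|e_H\|^2\ge\epsilon/(1+\epsilon)$. By Cauchy--Schwarz, $\|e_H\|^4\le|H|/p$.
\end{proof}

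Taking $H=\{i:d_i>(1-\epsilon)\lambda_c\}$ proves the upper bound in Theorem~\ref{thmP}.

\subsection*{Derivation of the upper bound on accuracy}

Put $\nu=K/\sqrt\Delta$, so that $\nu\ge K\mu_c$. A \emph{core} is a set $H$, with complement $L$, together with a vector $w$ such that
\begin{equation}\label{core}
w=0\text{ on }H,\qquad w\ge1\text{ on }L,\qquad \nu Aw\le w/2\text{ on }L .
\end{equation}
Its \emph{weight} is $\Gamma^2=\sum_{i\in H}\bigl(1+2\nu(Aw)_i\bigr)^2$.

\begin{lemma}\label{lemInfo}
Any core gives $p\le9|H|$. If also $\nu\lambda_c\|w\|\le N^{3/2}/2$, then $\Neff\le25\,\Gamma^2$.
\end{lemma}

Every core used below has $\|w\|=O(\sqrt N)$, so the extra condition holds for large $N$. The proof hides the sign of the input by altering the noise, mainly on $H$, and lets $L$ contract by itself. This idea comes from asymptotic coupling for stochastic partial differential equations \cite{EMS,Hairer}.

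\begin{proof}
\eq{core} gives $\|A_{LL}\|\le1/(2\nu)\le\lambda_c/2$, so Lemma~\ref{lemP} gives the first claim. In particular $H$ is nonempty and $\Gamma\ge1$. Write $\kappa=\nu\lambda_c\ge1$ and $J=\|\iota\|_{L^2}=I\sqrt T$.

\emph{Response of the periphery.} Let $s$ solve \eq{dyn} with the plus sign. Define $y$ by $y(0)=0$, $y=0$ on $H$, and
\[
\dot y=-y+\mu A\bigl(\tanh s-\tanh(s-y)\bigr)+2\iota\one\quad\text{on }L .
\]
Let $\dot g=-g/2+2\iota$ with $g(0)=0$. Young's inequality gives $\|g\|_{L^2}\le4J$, and Cauchy--Schwarz gives $g(T)\le2J$. The equation for $y$ preserves order. Zero is a subsolution and, by \eq{core}, $gw$ is a supersolution. Therefore
\begin{equation}\label{ybound}
0\le y\le gw,\qquad 0\le\dot y+y\le(g/2+2\iota)\,w .
\end{equation}

\emph{A second process.} Let $z$ be adapted and absolutely continuous with $z(0)=0$. Then $s'=s-y+z$ solves \eq{dyn} with the \emph{minus} sign and an additional drift $u=u_1+u_2$, where
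\begin{align*}
u_1&=-\dot y-y+\mu A\bigl(\tanh s-\tanh(s-y)\bigr)+2\iota\one,\\
u_2&=\dot z+z+\mu A\bigl(\tanh(s-y)-\tanh(s-y+z)\bigr).
\end{align*}
On $L$ we have $u_1=0$, and on $H$ we have $0\le(u_1)_i\le2\iota+\nu g\,(Aw)_i$. So $\|u_1\|_{L^2}\le2\Gamma J$. Also $\|u_2\|\le\|\dot z+z\|+\kappa\|z\|$. We choose $z$ so that $s$ and $s'$ give the same observation.

For (R1), take $z=(e\cdot y)e$, so that $e\cdot s'=e\cdot s$ at all times. By \eq{ybound}, $\|u_2\|_{L^2}\le4(1+\kappa)(e\cdot w)J$. Splitting the sum over $L$ and $H$ gives
\[
\kappa\,e\cdot w=\nu\,e\cdot Aw\le\tfrac12\,e\cdot w+\tfrac12\Gamma .
\]
Thus $e\cdot w\le\Gamma/(2\kappa-1)$ and $\|u_2\|_{L^2}\le8\Gamma J$.

For (R2), work up to the readout time $t$. Take $z=\chi y$, where $\chi$ is zero before $t-1$ and rises linearly to one at $t$. Then $s'(t)=s(t)$. By \eq{ybound},
\[
\|u_2\|_{L^2}\le\tfrac52\kappa\|w\|\,g(t-1)\le5\kappa\|w\|J\exp\bigl(-(t-1-T)/2\bigr)\le5J .
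\]

\emph{Change of measure.} In both cases $\|u\|_{L^2}/\sigma\le\ell:=10\Gamma J/\sigma$ almost surely. By Girsanov's theorem, $s'$ has the law of the minus-sign process under the measure with density
\[
\mathcal Z=\exp\Bigl(-\sigma^{-1}\!\int u\cdot dB-\tfrac12\sigma^{-2}\!\int\|u\|^2dt\Bigr).
\]
The laws of the observation under the two signs are therefore within $\frac12\E|\mathcal Z-1|$ in total variation. After a time change, $\mathcal Z$ is the martingale $\exp(X_r-r/2)$, with $X$ a Brownian motion, evaluated at a stopping time $r\le\ell^2$. Optional stopping gives
\[
\tfrac12\E|\mathcal Z-1|\le\tfrac12\E\bigl|\exp(X_{\ell^2}-\ell^2/2)-1\bigr|=2\Phi(\ell/2)-1 .
\]
So the accuracy is at most $\Phi(\ell/2)=\Phi(5\Gamma I\sqrt T/\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}(a)]
Take $H=\{i:d_i>1/(2\nu)\}$ and $w=\one_L$. This is a core, and $\Gamma^2\le16K^2\Delta^{-1}\sum_Hd_i^2$. By \eq{sums}, $|H|\le C\sqrt N$. The last sum is then $O(N^{\beta+1/2})$, $O(N\log N)$ or $O(N^{2\beta})$, according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. Dividing by $\Delta\asymp N^\beta$ gives $O(N_*)$.
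\end{proof}

\subsection*{Construction of the optimal networks}

We use two published results.
\begin{itemize}
\item For integers $r,k\ge3$ and $l\ge0$, there is a simple bipartite graph with $k2^l$ nodes of degree $r$ on one side and $r2^l$ nodes of degree $k$ on the other, whose eigenvalues, apart from one pair $\pm\sqrt{rk}$, have modulus at most $\sqrt r+\sqrt k$ \cite[Theorem 5.6 and its proof]{MSS}. We call it an $(r,k)$-expander.
\item A sequence of positive integers with even sum, largest term $x$, and at least $(x+2)^2/4$ terms is the degree sequence of a simple graph \cite{ZZ}.
\end{itemize}

\begin{lemma}\label{lemComplete}
Let $0<\eta\le1/2$. Suppose that $V$ contains all nodes of degree above $\eta\sqrt\Delta$ and has total degree at most $N/4$. Let $G$ be the adjacency matrix of a simple graph on $V$ in which each node $i$ has degree less than $d_i$. Put $v=1$ on $V$ and $v=\Delta^{-1/2}$ elsewhere. Then there is a wiring $A=G+R$ with $R\ge0$ and $Rv\le(1+\eta)\sqrt\Delta\,v$. It can be chosen connected if $d_N\ge3$.
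\end{lemma}

\begin{proof}
Join each unused edge end in $V$ to a different node outside $V$. At least $N/2$ outside nodes are left untouched. The remaining degrees have even sum and are at most $\sqrt\Delta/2\le\sqrt N/4$, so the positive ones can be realized by a simple graph outside $V$. For $i\in V$ we get $(Rv)_i\le d_i/\sqrt\Delta\le\sqrt\Delta$. For $i\notin V$ we get $(Rv)_i\le1+d_i/\sqrt\Delta\le1+\eta$, as required.

If $d_N\ge3$, each component of the outside graph contains a cycle. Swapping the ends of two cycle edges in different components merges those components, so the outside graph can be made connected. Every node of $V$ has a neighbor in it.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmP}]
Let $D\ge\lfloor(1+\epsilon)\sqrt\Delta\rfloor$ be an integer with $n(D)\ge2D$. Let $M$ be the largest number of the form $D2^l$ with $2M\le n(D)$, so $M>n(D)/4$. Place a $(D,D)$-expander $G$ on the first $2M$ nodes. Complete it by Lemma~\ref{lemComplete}, with $\eta=\epsilon/2$ and $V=\{i:d_i>\eta\sqrt\Delta\}$. Then $\lambda_c\ge D$.

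Write $G=G_0+G_1$, where $G_0$ has entries $D/M$ between the two sides. Then $\|G_1\|\le2\sqrt D$, and the absolute row sums of $G_1$ are at most $2D$. By Riesz--Thorin interpolation, $G_1$ has norm at most $2D^{5/6}$ on $\ell^6$.

Define $\|x\|_*=(\sum_ix_i^6v_i^{-4})^{1/6}$. This is at least $\|x\|_6$, with equality for $x$ supported on $V$. It is the $L^6$ norm of $x/v$ with respect to the weights $v_i^2$. In the corresponding $L^2$ and $L^\infty$ norms, $R$ is bounded by $(1+\eta)\sqrt\Delta$, so the same bound holds for $\|\cdot\|_*$.

Finally, $\|G_0e\|\le D$ and $\|G_0e\|_\infty\le D/\sqrt M$, which give $\|G_0e\|_*\le DM^{-1/3}$. The eigenvalue equation now yields
\[
D\|e\|_*\le DM^{-1/3}+\bigl(2D^{5/6}+(1+\epsilon/2)\sqrt\Delta\bigr)\|e\|_* .
\]
Since $(1+\epsilon/2)/(1+\epsilon)\le1-\epsilon/4$, the bracket is at most $(1-\epsilon/5)D$ for large $\Delta$. Together with Cauchy--Schwarz, this gives
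\begin{equation}\label{e6}
1/p\le\|e\|_6^3\le125\,\epsilon^{-3}/M .
\end{equation}
The choice $D=\lfloor(1+\epsilon)\sqrt\Delta\rfloor$ proves the bound. Scale-free degrees meet the hypotheses with $\epsilon=1/2$, by \eq{sums} and $\Delta=o(N)$.
\end{proof}

\begin{lemma}\label{lemClub}
Scale-free degrees admit a wiring and a set $S$ of $\Theta(N_*)$ nodes such that
\begin{equation}\label{gap}
\lambda_2\le\lambda_c/10,\qquad e\cdot\one_S\ge\tfrac12\sqrt{|S|},
\end{equation}
where $\lambda_2$ is the second largest eigenvalue. For $\gamma>3$ this wiring also has $\|e\|_6^3\le C/\sqrt N$.
\end{lemma}

\begin{proof}
Write $M=|S|$. The club $G$ consists of $S$ and one or more further classes of nodes, all disjoint. Class $j$ is joined to $S$ by an $(r_j,k_j)$-expander, with degree $r_j$ in the class and $k_j$ in $S$. We arrange that
\begin{equation}\label{need}
\sum_jr_j\le\Delta,\qquad\sum_jk_j\le\Delta,\qquad\lambda_0^2:=\sum_jr_jk_j\ge1600\,\Delta .
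\end{equation}

\emph{Case $\gamma>3$.} Use the preceding construction with $\epsilon=1$ and $D=\lceil40\sqrt\Delta\rceil$, and let $S$ be one side of the expander. Then $M\asymp\sqrt N$, and \eq{e6} bounds $\|e\|_6$.

\emph{Case $\gamma<3$.} Choose a constant $k\ge3$ with $(a/b)k^{1-\beta}>1600$. Join each of the first $k$ nodes to all of the next $M=d_k-1\asymp\Delta$ nodes. These have rank $o(N)$, so their degrees exceed $k$. Here $\lambda_0^2=k(d_k-1)\ge1600\Delta$.

\emph{Case $\gamma=3$.} Let $r$ and $M$ be the largest powers of two not exceeding $a\sqrt N/2$ and $c_1\sqrt N\log N$. Let $S$ be the nodes with rank in $(M,2M]$. For each $j$ with $N^{1/10}\le2^j\le N^{1/5}$, let class $j$ be the nodes with rank in $(4^j,2\cdot4^j]$, and set
\[
r_j=2^{-j}r,\qquad k_j=2^jr/M .
\]
The numbers $r_j$, $k_j$ and $M/r_j$ are large powers of two, and $k_jM/r_j=4^j$, so the expanders exist. Nodes of class $j$ have $d_i\ge a2^{-j}\sqrt{N/2}>r_j$. Nodes of $S$ have $d_i\ge a\sqrt{N/(2M)}$, which exceeds $\sum_jk_j=O(N^{1/5})$. Each of the $\Theta(\log N)$ classes contributes $r^2/M$ to $\lambda_0^2$, so \eq{need} holds for a small enough constant $c_1$.

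In each case the club and the nodes of degree above $\sqrt\Delta/2$ together number $o(N)$. Their total degree is $o(N)$ by \eq{sums}, so Lemma~\ref{lemComplete} applies with $\eta=1/2$.

Let $F_j$ be the block of $G$ with rows in class $j$ and columns in $S$. The matrix $\sum_jF_j^{\mathsf T}F_j$ has eigenvalue $\lambda_0^2$ on $\one_S$. On the orthogonal complement its norm is at most $\sum_j(\sqrt{r_j}+\sqrt{k_j})^2\le4\Delta$. So $G$ is within $2\sqrt\Delta$ of a rank-two matrix $G_0$ with eigenvalues $\pm\lambda_0$, whose leading unit eigenvector $f\ge0$ equals $(2M)^{-1/2}$ on $S$. Hence $\|A-G_0\|\le\frac72\sqrt\Delta\le\lambda_0/10$.

As $\lambda_c\ge\lambda_0$, Weyl's inequality bounds $\lambda_2$. The identity $(\lambda_c-G_0)e=(A-G_0)e$ shows that the part of $e$ orthogonal to $f$ has norm at most $1/10$. Therefore $e\cdot\one_S\ge(\sqrt{0.99/2}-0.1)\sqrt M\ge\frac12\sqrt M$.
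\end{proof}

\subsection*{Accuracy and retention in the optimal networks}

Theorem~\ref{thmA}(b) follows from Lemma~\ref{lemClub} and the next lemma, using $\|e\|_6\le1$ when $\gamma\le3$. Taking $\alpha=3/4$, $T=2$ and small $\sigma$ in \eq{neff} then gives $\Neff\ge cN_*$.

\begin{lemma}\label{lemDyn}
For each $\alpha<1$ there are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that a wiring and a nonempty set $S$ satisfy \eq{gap}. Let $T\ge2$, $\mu=(1+1/T)\mu_c$ and $\delta=\sigma^2T^2\|e\|_6^3$. If $\sigma^2T\le c$, $\delta\le c$ and $I\ge C\sigma/\sqrt{|S|T}$, then with probability at least $\alpha$ the sign of $e\cdot s(t)$ is correct for all $T\le t\le T\exp(c\delta^{-2/3})$.
\end{lemma}

\begin{proof}
By symmetry take the plus sign. Put $\epsilon_0=10^{-5}$, and let $\Lambda\ge1$ be a constant chosen below. Define levels
\[
m_0=m_1=\Lambda\sigma\sqrt T,\qquad m_{j+1}=\min(2m_j,m_\infty)\quad(j\ge1),\qquad m_\infty^2=\frac{\epsilon_0}{T\|e\|_6^3}=\frac{\epsilon_0\sigma^2T}{\delta}.
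\]
For small $\delta$ we have $m_0\le m_\infty$. Call $[jT,(j+1)T]$ window $j$.

\emph{Step 1: a lower process.} Replace the input $I\one$ by $I'\one_S$, where $I'(e\cdot\one_S)T(\exp(1)-1)=2m_0$. By \eq{gap}, $I'\le3\Lambda\sigma/\sqrt{|S|T}$, so $I'\le I$ if $C=3\Lambda$. In addition, at each time $jT$ with $j\ge1$, if $x=e\cdot s$ exceeds $m_j$, reset it to $m_j$ by subtracting a multiple of $e$ from $s$. Since $e\ge0$, both changes can only lower the state. It suffices to show that $x$ stays positive for this modified process. We absorb its input into the noise by writing $\tilde B_t=B_t+\sigma^{-1}I'\min(t,T)\one_S$.

\emph{Step 2: separating the modes.} Let $\kappa=1+1/T\le3/2$, let $\Pi$ be the projection orthogonal to $e$, and put $W=\mu\Pi A$. The symmetric matrix $W$ has spectrum in $[-\kappa,\kappa/10]$. For any diagonal matrix $Q$ with entries in $[0,1]$,
\begin{equation}\label{contract}
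y\cdot WQy=\tfrac12\,y\cdot Wy+y\cdot W(Q-\tfrac12)y\le\bigl(\tfrac\kappa{20}+\tfrac\kappa2\bigr)\|y\|^2\le\tfrac56\|y\|^2 .
\end{equation}
Define $Z$ by $Z(0)=0$ and $dZ=(-Z+W\tanh Z)\,dt+\sigma\Pi\,d\tilde B$, and write $s=xe+Z+y$. The resets change neither $Z$ nor $y$. With $\phi(r)=r-\tanh r$, set
\[
\xi=e\cdot\phi(Z),\qquad\zeta=\Bigl(\sum_ie_i^2\tanh^4Z_i\Bigr)^{1/2},\qquad\psi=\|\phi(Z+xe)-\phi(Z)\| .
\]
Because $\phi'=\tanh^2$,
\begin{equation}\label{psi}
\psi\le2|x|\bigl(\zeta+x^2\|e\|_6^3\bigr),\qquad|e\cdot\phi(s)|\le|\xi|+\psi+\|y\| .
\end{equation}
Since $We=0$, we have
\[
\dot y=-y+W\bigl(\tanh s-\tanh(s-y)\bigr)-W\bigl(\phi(Z+xe)-\phi(Z)\bigr).
\]
Using \eq{contract}, we obtain between resets
\begin{equation}\label{xy}
\frac{d\|y\|}{dt}\le-\frac{\|y\|}6+\frac32\psi,\qquad
dx=\Bigl(\frac xT-\kappa\,e\cdot\phi(s)\Bigr)dt+\sigma\,e\cdot d\tilde B .
\end{equation}

\emph{Step 3: good windows.} Call window $j$ good if, over that window,
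\begin{equation}\label{good}
\int\zeta\,dt\le\epsilon_0,\qquad\int|\xi|\,dt\le\epsilon_0m_j,\qquad
\sup_t\Bigl|\sigma\!\int_{jT}^t\exp\Bigl(\frac{t-r}T\Bigr)e\cdot dB_r\Bigr|\le\epsilon_0m_j .
\end{equation}
Suppose that a good window starts with $\|y\|\le750\epsilon_0m_j$, and with $x=m_j$ (or $x=0$ if $j=0$). Let $\bar x$ solve $\dot{\bar x}=\bar x/T+I'(e\cdot\one_S)1_{t\le T}$ from the same starting value. As long as $|x|\le4m_j$, Eqs.~(\ref{psi})--(\ref{good}) give in turn
\[
\int\psi\le8m_j(\epsilon_0+16\epsilon_0)=136\,\epsilon_0m_j,\qquad
\int\|y\|\le6(750+204)\,\epsilon_0m_j=5724\,\epsilon_0m_j,
\]
\[
|x-\bar x|\le\tfrac92(1+136+5724)\,\epsilon_0m_j+\epsilon_0m_j\le m_j/2 .
\]
Since $0\le\bar x\le3m_j$, the bound $|x|\le4m_j$ holds throughout the window. At its end,
\[
\|y\|\le\bigl(750\exp(-1/3)+204\bigr)\epsilon_0m_j\le750\,\epsilon_0m_{j+1}.
\]
Window $0$ ends with $x\ge\frac32m_0\ge m_1$. A later window has $x\ge m_j/2$ throughout and ends with $x\ge(\exp(1)-\frac12)m_j\ge m_{j+1}$. By induction, $x>0$ from time $T$ onward for as long as all windows are good.

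\emph{Step 4: probability of a bad window.} Below, $c_0>0$ is an absolute constant. By the exponential martingale inequality, the third condition in \eq{good} fails with probability at most $2\exp(-\epsilon_0^2m_j^2/(8\sigma^2T))$. Fix $\Lambda$ so that the sum of these bounds over windows with $m_j<m_\infty$ is below $(1-\alpha)/2$. For each other window the bound is at most $2\exp(-c_0/\delta)$.

The first two conditions depend only on $Z$. We first estimate them when $\tilde B$ is a standard Brownian motion. By \eq{contract}, adding $\int h\,dt$ to $\tilde B$ changes $Z(t)$ by at most
\[
\sigma\int_0^t\exp\bigl(-(t-r)/6\bigr)\|h(r)\|\,dr .
\]
This is at most $\sqrt3\,\sigma\|h\|_{L^2}$, and its integral over a window is at most $6\sigma\sqrt T\|h\|_{L^2}$. Since $Z$ is an odd function of $\tilde B$, both $Z_i$ and $\xi$ have mean zero.

The Gaussian Poincar\'e inequality bounds a variance by the mean squared gradient in $h$ \cite{Bogachev}. Applied to $Z_i$ and then to $Z_i^2$, it gives $\E Z_i^2\le3\sigma^2$ and $\E Z_i^4\le45\sigma^4$. Thus $\E\zeta^2\le45\sigma^4$. The gradient of $\xi$ in $Z$ has norm $\zeta$, so the same inequality gives $\E\xi^2\le135\sigma^6$. Over a window,
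\[
\E\!\int\zeta\le7\sigma^2T,\qquad\E\!\int|\xi|\le12\sigma^3T .
\]
For small $\sigma^2T$, these are less than half the thresholds in \eq{good}.

As functions of $h$, the two integrals have Lipschitz constants at most $6\sigma\sqrt T\|e\|_\infty$ and $6\sigma\sqrt T$. A functional with Lipschitz constant $\ell$ exceeds its mean by $r$ with probability at most $\exp(-r^2/(2\ell^2))$ \cite{Bogachev}. Since $\sigma^2T\|e\|_\infty^2\le\delta^{2/3}$, the first condition fails with probability at most $\exp(-c_0\delta^{-2/3})$ per window. The second fails with probability at most $\exp(-c_0/\delta)$ when $m_j=m_\infty$. Over the windows with $m_j<m_\infty$, Markov's inequality bounds its total failure probability by a geometric series with sum $O(\sigma^2\sqrt T)$.

Consequently, over all windows $j\le\exp(c_0\delta^{-2/3}/2)$, the probability $q$ that one of the first two conditions fails tends to zero with $\sigma^2T$ and $\delta$. The actual drift of $\tilde B$ has $L^2$ norm at most $3\Lambda$. By the Cameron--Martin formula and Cauchy--Schwarz, the actual probability is at most $\exp(9\Lambda^2/2)\sqrt q$. For small enough $c$, all the required windows are therefore good with probability at least $\alpha$.
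\end{proof}

The proof also shows that the mode grows to order $m_\infty$ within a time $O(T\log(1/\delta))$ and stays at least that large. For $\gamma>3$ this level is of order $\sqrt{p/T}$, the distance to the decision state found in \cite{DR}.

\subsection*{Derivation of the bounds without a rich club}

\begin{proof}[Proof of Theorem~\ref{thmC}(a)]
Fix $\theta\ge1$. Put $h=4K\theta$, $\epsilon=1/(2Kh)$ and $U=U_\epsilon$. Let $d_i^U$ be the number of neighbors of $i$ in $U$, so that $\sum_Ud_i^U=o(\sqrt{N\Delta})$. Define
\[
H=\bigl\{i\in U:\ d_i>\theta\sqrt\Delta\ \text{ or }\ d_i^U>\sqrt\Delta/(4K)\bigr\}.
\]
Let $w$ equal $0$ on $H$, $h$ on $U\setminus H$, and $1$ outside $U$. Outside $U$ we have $\nu(Aw)_i\le K\epsilon h=1/2$. On $U\setminus H$ we have $\nu(Aw)_i\le\nu d_i+\nu hd_i^U\le K\theta+h/4=h/2$. So this is a core. By \eq{sums},
\[
|H|\le\bigl(C\theta^{-1/\beta}+o(1)\bigr)\sqrt N .
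\]
As $\theta$ is arbitrary, Lemma~\ref{lemInfo} gives $p=o(\sqrt N)$.

Now let $\gamma>3$, so $\beta<1/2$. We have
\[
\Gamma^2\le3|H|+12\nu^2\sum_Hd_i^2+12\nu^2h^2\sum_U(d_i^U)^2 .
\]
By \eq{sums}, any $x\sqrt N$ nodes have $\sum d_i^2\le Cx^{1-2\beta}\Delta\sqrt N$. This bounds the second term. For the third, every $\rho>0$ gives
\[
\sum_U(d_i^U)^2\le\rho\sqrt\Delta\sum_Ud_i^U+\sum_{d_i>\rho\sqrt\Delta}d_i^2\le\bigl(o(1)+C\rho^{2-1/\beta}\bigr)\Delta\sqrt N ,
\]
so that term is $o(\sqrt N)$ for fixed $\theta$. Hence $\limsup\Gamma^2/\sqrt N\le C\theta^{2-1/\beta}$. Apply Lemma~\ref{lemInfo} and let $\theta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}(b)]
For a small constant $\epsilon$, let $H=\{i:d_i>\epsilon\Delta\}$. Its size is bounded, by \eq{sf}. Let $X_i$ be the total degree of the neighbors of $i$ outside $H\cup\{i\}$, and put $x_i=1/(8\nu^2)+d_i/(4\nu)$.

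Pair all edge ends uniformly at random, revealing the partners of those at $i$ one at a time. Each adds at most $\epsilon\Delta$ to $X_i$. Its conditional mean contribution is at most $2\sum_jd_j^2/N$, which is bounded because $\gamma>3$. The Chernoff bound gives
\[
\Pr(X_i>x_i)\le(Cd_i/x_i)^{x_i/(\epsilon\Delta)}\le(4C\nu)^{1/(8K^2\epsilon)}\le N^{-2}
\]
for small enough $\epsilon$, since $\nu=O(N^{-\beta/2})$. When $\sum d_j^2=O(\sum d_j)$, the pairing is simple with probability bounded away from zero \cite{Janson}, and it is then a uniform wiring. So a uniform wiring has $X_i\le x_i$ for all $i$ with probability tending to one.

On this event, put $w_i=1+4\nu d_i$ outside $H$ and $w=0$ on $H$. Every node satisfies
\[
\nu(Aw)_i\le\nu d_i+4\nu^2X_i\le\tfrac12(1+4\nu d_i).
\]
This is therefore a core, with $\Gamma^2\le|H|(2+4K\sqrt\Delta)^2=O(\Delta)$. Lemma~\ref{lemInfo} gives both claims.
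\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Bogacz} R.~Bogacz, E.~Brown, J.~Moehlis, P.~Holmes, and J.~D. Cohen. The physics of optimal decision making. \emph{Psychol. Rev.} 113:700, 2006.
\bibitem{Golub} B.~Golub and M.~O. Jackson. Na\"ive learning in social networks and the wisdom of crowds. \emph{Am. Econ. J. Microecon.} 2(1):112, 2010.
\bibitem{Srivastava} V.~Srivastava and N.~E. Leonard. Collective decision-making in ideal networks: the speed-accuracy tradeoff. \emph{IEEE Trans. Control Netw. Syst.} 1:121, 2014.
\bibitem{DR} B.~C. Daniels and P.~Romanczuk. Quantifying the impact of network structure on speed and accuracy in collective decision-making. arXiv:1903.09710, 2019.
\bibitem{DFK} B.~C. Daniels, J.~C. Flack, and D.~C. Krakauer. Dual coding theory explains biphasic collective computation in neural decision-making. \emph{Front. Neurosci.} 11:313, 2017.
\bibitem{Colizza} V.~Colizza, A.~Flammini, M.~A. Serrano, and A.~Vespignani. Detecting rich-club ordering in complex networks. \emph{Nature Phys.} 2:110, 2006.
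\bibitem{Goltsev} A.~V. Goltsev, S.~N. Dorogovtsev, J.~G. Oliveira, and J.~F.~F. Mendes. Localization and spreading of diseases in complex networks. \emph{Phys. Rev. Lett.} 109:128702, 2012.
\bibitem{Martin} T.~Martin, X.~Zhang, and M.~E.~J. Newman. Localization and centrality in networks. \emph{Phys. Rev. E} 90:052808, 2014.
\bibitem{PSC} R.~Pastor-Satorras and C.~Castellano. Distinct types of eigenvector localization in networks. \emph{Sci. Rep.} 6:18847, 2016.
\bibitem{BK} T.~Buc-d'Alch\'e and A.~Knowles. Semilocalization for inhomogeneous random graphs. arXiv:2604.11682, 2026.
\bibitem{Pradhan} P.~Pradhan, A.~Yadav, S.~K. Dwivedi, and S.~Jalan. Optimized evolution of networks for principal eigenvector localization. \emph{Phys. Rev. E} 96:022312, 2017.
\bibitem{CH} P.~Csikv\'ari and V.~Harangi. The least balanced graphs and trees. arXiv:2502.13939, 2025.
\bibitem{PV} S.~Puravankara and V.~P. Veetil. When is degree enough? Bounds on degree-eigenvector misalignment in assortative structured networks. arXiv:2601.00807, 2026.
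\bibitem{Azizpour} S.~Azizpour, V.~Priesemann, J.~Zierenberg, and A.~Levina. Finite integration time can shift optimal sensitivity away from criticality. arXiv:2602.09491, 2026.
\bibitem{Wang} P.~Wang, Y.-X. Zhang, H.-T. Ding, and L.-C. Kwek. Criticality concentrates extensive sensing information into a local readout. arXiv:2610.15364, 2026.
\bibitem{Smith} H.~L. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{Cioaba} S.~M. Cioab\u a. A necessary and sufficient eigenvector condition for a connected graph to be bipartite. \emph{Electron. J. Linear Algebra} 20:351, 2010.
\bibitem{EMS} W.~E, J.~C. Mattingly, and Ya.~Sinai. Gibbsian dynamics and ergodicity for the stochastically forced Navier--Stokes equation. \emph{Commun. Math. Phys.} 224:83, 2001.
\bibitem{Hairer} M.~Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probab. Theory Relat. Fields} 124:345, 2002.
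\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182:307, 2015. Numbering as in arXiv:1304.4132.
\bibitem{ZZ} I.~E. Zverovich and V.~E. Zverovich. Contributions to the theory of graphic sequences. \emph{Discrete Math.} 105:293, 1992.
\bibitem{Bogachev} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{Janson} S.~Janson. The probability that a random multigraph is simple. \emph{Combin. Probab. Comput.} 18:205, 2009.
\end{thebibliography}

\end{document}
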